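# STRONG INVARIANCE ON MANIFOLDS FOR NONRESONANT HÖLDER DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz differential inclusions on manifolds, Ledyaev and Zhu characterized strong monotonicity of lower semicontinuous functions by a Hamiltonian inequality. Under a compactness assumption on trajectories, they deduced uniqueness of bilateral solutions of Hamilton–Jacobi equations. We extend both theorems to a class of inclusions that are only Hölder continuous. Lipschitz or Osgood regularity is needed only at frequencies that resonate with the extremal velocities. At other frequencies a Hölder condition suffices, provided the velocity sets are uniformly convex.

For an $\ell^q$ ball, $2\le q<\infty$, translated by a nonresonant drift, the required exponent is $1-1/q$. For general nonresonant multifunctions with strongly convex values it is $2/3$. Counterexamples in dimension three show that neither exponent can be lowered.

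## 1. INTRODUCTION

This paper asks how regular a differential inclusion
$$\dot c(t)\in F(t,c(t))\tag{1.1}$$
must be if a pointwise Hamiltonian inequality is to govern all its trajectories. For a closed set $S$, the inequality says that no admissible velocity pairs positively with a normal to $S$. One would like to conclude that no trajectory leaves $S$. Three examples indicate what the answer depends on.

The first is the equation $\dot x=|x|^\gamma$, $0<\gamma<1$. The set $\{0\}$ passes the test, and yet a trajectory leaves it. Thus no Hölder condition is sufficient by itself. In this example the trajectory lingers near the singularity.

The second is a swimmer with velocity set $b(t,x)+\frac12B$, where $B$ is the Euclidean unit ball and the current is a superposition of waves:
$$b(t,x)=\frac1{10}\sum_{k\ge1}2^{-k/2}\cos\big(2^k(t-\langle e_k,x\rangle)\big)\,e_k.\tag{1.2}$$
The unit vectors $e_k$ are arbitrary. This current is no better than $1/2$-Hölder on any open set, but its singularities travel faster than the swimmer. We shall see that the test is valid here for every closed set.

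In the third example the velocity set is a translated cube. For every Hölder exponent below one, we construct a drift whose singularities are crossed transversally by all trajectories and for which the test fails. A trajectory can oscillate along a flat face at no cost, in phase with the drift, and so gain speed. The curvature of the velocity sets therefore matters as well.

For Lipschitz multifunctions, infinitesimal criteria for strong invariance go back to Clarke [8]; see [10] for their development. Lower semicontinuous solutions of Hamilton–Jacobi equations were studied by Barron and Jensen [3] and Frankowska [16]. Ledyaev and Zhu carried both theories to manifolds [20, Theorems 6.5, 6.7 and 7.5]. Their regularity hypothesis (H1) is a Lipschitz condition, which we read as local Lipschitz continuity in charts.

Several weaker hypotheses are known. Replacing a Lipschitz bound by an Osgood modulus is a classical device; see Redheffer [21] for vector fields. Donchev, Ríos and Wolenski [15] treat one-sided Lipschitz multifunctions, and Barnard and Wolenski [2] treat stratified systems. Krastanov, Malisoff and Wolenski [18] assume that every trajectory is the unique solution of a feedback equation. That hypothesis is itself a uniqueness statement, and we know no general way to check it for the inclusions considered here. The recent comparison theorems on manifolds in [4] concern Lipschitz or superlinear Hamiltonians. The current (1.2) satisfies no one-sided Osgood condition on any open set. On the other hand, [2, 15, 18] allow discontinuous multifunctions, which we do not.

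For single-valued dynamics, transversality is known to compensate for roughness. It is used by Bressan [6] and by de Hoop, Uhlmann and Vasy [14]. Bouchut, Golse and Pallard [5], from whom we take the word *nonresonant*, and Jabin and Masmoudi [17] exploit the difference between particle and wave speeds. Cancellation along trajectories also underlies the work of Catellier and Gubinelli [7], and the uniqueness threshold of Colombo, Hess-Childs and Rowan [12] for random Hölder fields. An inclusion presents an additional difficulty: its velocities are only measurable and can be chosen to defeat the cancellation.

Our main results, Theorems 5.2 and 6.2, replace (H1) by a weaker Assumption (H1\*), which is local in both the base point and the covector. Besides Lipschitz and Osgood multifunctions, it admits the following classes, provided their singularities are nonresonant:

- a Lipschitz multifunction with strongly convex values, plus a $1/2$-Hölder drift;
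- an $\ell^q$ ball, $2\le q<\infty$, plus a $(1-1/q)$-Hölder drift;
- a $2/3$-Hölder multifunction with strongly convex values.

The endpoint exponents are included, and none can be lowered.

The proof uses two familiar ideas. Adjoint arcs bound the gradient of a value function [11], and comparison with a Lipschitz function needs only continuity of the Hamiltonian [13]. The new step is Lemma 4.1, an estimate for the adjoint arcs of mollified inclusions. Along extremals, uniform convexity transfers regularity from the adjoint arc to the velocity. This restores the cancellation, which in turn controls the adjoint arc. The summation over scales is a borderline case of Young's argument [23].

Section 2 lists the tools we use. Section 3 introduces the assumption and verifies it for the classes above. Section 4 contains the estimates. Monotonicity and invariance are treated in Section 5, Hamilton–Jacobi equations in Section 6, and counterexamples in Section 7.

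## 2. PRELIMINARIES AND NOTATION

Let $M$ be a $C^\infty$ manifold of dimension $N$. Throughout, $F(t,m)\subset T_mM$ is nonempty, compact and convex, and $F$ is continuous for the Hausdorff metric in charts. A *trajectory* is a locally absolutely continuous curve satisfying (1.1) almost everywhere. The upper and lower Hamiltonians are
$$H(t,m,p)=\max_{v\in F(t,m)}\langle p,v\rangle,\qquad h(t,m,p)=-H(t,m,-p).$$
In a chart we write $z=(t,x)\in\mathbb R^{1+N}$. Every $v\in F(z_0)$ is the initial velocity of a $C^1$ trajectory: apply Peano's theorem to the projection of $v$ onto $F(z)$.

Lower semicontinuous functions take values in $\mathbb R\cup\{+\infty\}$. As in [20], at a point where $\varphi$ is finite, $\partial_F\varphi(z)$ consists of the differentials $dg(z)$ of $C^1$ functions $g$ such that $\varphi-g$ has a local minimum at $z$. Limits of such subgradients along sequences with $(z_i,\varphi(z_i))\to(z,\varphi(z))$ form $\partial\varphi(z)$. Their limits after multiplication by positive factors tending to zero form $\partial^\infty\varphi(z)$. The normal cones $N_F(z;S)$ and $N(z;S)$ are obtained by applying $\partial_F$ and $\partial$ to the indicator of $S$. Covectors on $\mathbb R\times M$ are written $(p_t,p)$.

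We use four known results.

**(P1) Sum rule** [20, Theorem 4.13 and Corollary 5.3]. If $\varphi$ is lower semicontinuous, $w$ is locally Lipschitz, and $\varphi+w$ has a finite local minimum at $z$, then $0\in\partial\varphi(z)+\partial w(z)$.

**(P2) Weak monotonicity** [20, Theorem 6.10]. Let $\varphi$ be lower semicontinuous on an open subset of $\mathbb R\times M$. The inequality $p_t+h(z,p)\le0$ holds for all its Fréchet subgradients if and only if, from each $(t,m)$, some trajectory satisfies $\varphi(s,c(s))\le\varphi(t,m)$ for all $s\ge t$ near $t$.

**(P3) Lipschitz inclusions** [9, Sections 3.1–3.2], [22, Chapters 2 and 7]. Let $G(t,x)$ be bounded, measurable in $t\in[s,T]$ and uniformly Lipschitz in $x$, with nonempty compact convex values. Consider initial points whose trajectories stay away from the boundary of the spatial domain. The set of trajectories from such a point is nonempty and compact, and is a Lipschitz function of the point.

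Suppose $y$ minimizes $\ell(y(T))-g(y(s))$ among uniformly close trajectories, where $\ell$ is $1$-Lipschitz and $g$ is $C^1$. Then there is an absolutely continuous $p$ with
$$(-\dot p,\dot y)\in\partial_CH_G(t,y,p)\ \text{ a.e.},\qquad p(s)=-\nabla g(y(s)),\qquad |p(T)|\le1.$$
Here $H_G$ is the upper Hamiltonian of $G$, and $\partial_C$ is Clarke's gradient in $(x,p)$.

**(P4) Littlewood–Paley estimates** [1, Chapter 2]. The *spectrum* of a bounded function on $\mathbb R^{1+N}$ is the support of its Fourier transform. Frequencies are written $\zeta=(\tau,\xi)$. Let $f=\sum_{j\ge0}\Delta_jf$ be the dyadic decomposition, with the spectrum of $\Delta_jf$ in $2^{j-1}\le|\zeta|\le2^{j+1}$ for $j\ge1$.

For $0<\gamma<1$, the Hölder norm $\|f\|_\gamma$, which includes $\|f\|_\infty$, is equivalent to $\sup_j2^{j\gamma}\|\Delta_jf\|_\infty$. Bounded Lipschitz functions satisfy $\|\Delta_jf\|_\infty\le C2^{-j}$, and this bound implies the modulus of continuity $C'r\log(e/r)$ for $r\le1$. One has $\|\nabla\Delta_jf\|_\infty\le C2^j\|\Delta_jf\|_\infty$, with a reverse inequality for $j\ge1$. A smooth Fourier multiplier that is homogeneous of degree $k$ for large $|\zeta|$ increases $\|\Delta_jf\|_\infty$ by a factor of at most $C2^{jk}$.

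## 3. NONRESONANT MULTIFUNCTIONS

An observer moving with velocity $v$ sees a plane wave of frequency $(\tau,\xi)$ oscillate at the rate $\tau+\langle\xi,v\rangle$. Resonance means that this rate vanishes.

**Definition 3.1.** A closed cone $\Gamma\subset\mathbb R^{1+N}$ is *transversal* to $v\in\mathbb R^N$ if $\tau+\langle\xi,v\rangle\ne0$ for every $(\tau,\xi)\in\Gamma\setminus\{0\}$.

An *Osgood modulus* is a continuous, concave, nondecreasing function $\omega$, vanishing only at $0$, with $\int_0^1dr/\omega(r)=\infty$.

**Assumption (H1\*).** For each $z_0\in\mathbb R\times M$ there are a chart of $M$ and an Osgood modulus $\omega$ with the following property. For each unit covector $p_0$ there is a decomposition $H=H_0+H_1$ near $(z_0,p_0)$ such that
$$|H_0(z,p)-H_0(z',p)|\le C\omega(|z-z'|),$$
and either $H_1=0$, or the following hold for some $\alpha\in[\frac12,1)$.

(a) Near $(z_0,p_0)$, the maximum defining $H(z,p)$ is attained at a single point $v(z,p)$, and
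$$|v(z,p)-v(z',p')|\le C\big(|z-z'|^{1-\alpha}+|p-p'|^{(1-\alpha)/\alpha}\big).$$

(b) For $p,p'$ near $p_0$, the function $H_1(\cdot,p)$ is defined on all of $\mathbb R^{1+N}$, has its spectrum in a fixed closed cone $\Gamma$ transversal to $v(z_0,p_0)$, and satisfies
$$\|H_1(\cdot,p)\|_\alpha\le C,\qquad \|H_1(\cdot,p)-H_1(\cdot,p')\|_{1-\alpha}\le C|p-p'|.$$

Every locally Lipschitz multifunction satisfies (H1\*) with $H_1=0$. To obtain other examples we need a measure of uniform convexity.

For $0<\beta\le1$, call a compact convex set *$\beta$-round* if its support point $v(p)$ is unique and $\beta$-Hölder on the unit sphere. For a family of sets we require a locally uniform constant. By *strongly convex* we mean $1$-round. Points and Euclidean balls are $1$-round. For $2\le q<\infty$, differentiation of the dual norm shows that the $\ell^q$ ball is $1/(q-1)$-round.

**Lemma 3.2.** *If two $\beta$-round sets are at Hausdorff distance $\delta\le1$, their support points in any direction differ by at most $C\delta^{\beta/(1+\beta)}$.*

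*Proof.* For unit $p,e$ and $0<s\le\frac12$, each support function satisfies
$$|H(p+se)-H(p)-s\langle e,v(p)\rangle|\le Cs^{1+\beta}.$$
Subtracting the two expansions bounds the difference of the support points by $3\delta/s+2Cs^\beta$. Take $s=\frac12\delta^{1/(1+\beta)}$. $\square$

Call a scalar function *$\alpha$-nonresonant at $z_0$* if, near $z_0$, it is the sum of a Lipschitz function and a function in $C^\alpha(\mathbb R^{1+N})$ whose spectrum lies in a closed cone transversal to every $v\in F(z_0)$.

**Proposition 3.3.** *Let $0<\beta\le1$ and $\alpha=1/(1+\beta)$. Suppose that, in a chart near each $z_0$,*
$$F(z)=F_0(z)+a(z)K+b(z).$$
*Assume that $F_0$ is Lipschitz, that $K$ and the values of $F_0$ are $\beta$-round, and that $a\ge0$ and the components of $b$ are $\alpha$-nonresonant at $z_0$. Then (H1\*) holds.*

*Proof.* The support point is $v_{F_0}(z,p)+a(z)v_K(p)+b(z)$. Since $(1-\alpha)/\alpha=\beta$ and $1-\alpha=\beta/(1+\beta)\le\alpha$, Lemma 3.2 gives (a). Let $a_1,b_1$ be the summands of $a,b$ with transversal spectrum, and let $H_K$ be the support function of $K$. Then $H_1=a_1H_K(p)+\langle p,b_1\rangle$ satisfies (b), and $H-H_1$ is Lipschitz in $z$. $\square$

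The next result also allows the shape of the sets to vary roughly.

**Proposition 3.4.** *Suppose that, in a chart near each $z_0$, the multifunction $F$ is $2/3$-Hölder and has strongly convex values. Suppose also that $H=H'+H''$ near each $(z_0,p_0)$ with $|p_0|=1$. Here $H'(\cdot,p)$ is uniformly Lipschitz, and $H''(\cdot,p)$ is uniformly bounded on $\mathbb R^{1+N}$, with spectrum in a fixed closed cone $\Gamma$ transversal to $v(z_0,p_0)$. Then (H1\*) holds.*

*Proof.* By Lemma 3.2, $v=\nabla_pH$ is $1/3$-Hölder in $z$. This gives (a) with $\alpha=2/3$.

Let $\psi$ be a smooth cutoff with small support, equal to one near $z_0$. Choose a smooth even multiplier $\chi$, homogeneous of degree zero for $|\zeta|\ge1$ and supported in a closed cone transversal to $v(z_0,p_0)$. Arrange that $\chi=1$ at large frequencies in a conic neighborhood of $\Gamma$. Set
$$H_1=\chi(D)(\psi H),\qquad H_0=(1-\chi(D))(\psi H).$$
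We have $\|\psi H(\cdot,p)\|_{2/3}\le C$. Integrating $\nabla_pH$ gives $\|\psi H(\cdot,p)-\psi H(\cdot,p')\|_{1/3}\le C|p-p'|$. Hence (b) follows from (P4).

Outside a conic neighborhood of $\Gamma$, the function $\widehat{\psi H''}(\zeta)$ decreases faster than any power, uniformly in $p$. Indeed, its value is unchanged when the frequencies below a small multiple of $|\zeta|$ are smoothly removed from $\psi$, and the remainder has rapidly decreasing $L^1$ norm. Since $\psi H'$ is Lipschitz, we obtain $\|\Delta_jH_0\|_\infty\le C2^{-j}$. Thus $H_0$ has the Osgood modulus $r\log(e/r)$. $\square$

**Example 3.5** (Motion slower than waves). Let $M=\mathbb R^N$ and $F=b+aB$, with $a\ge0$ and $a+|b|<1$. Suppose that $a,b$ are locally $1/2$-Hölder, and that $\Box a,\Box b$ are locally bounded, where $\Box=\partial_t^2-\Delta_x$. Then (H1\*) holds.

To see this, let $f$ be $a$ or a component of $b$. Choose $a(z_0)+|b(z_0)|<c_1<c_2<1$. The cone $\{|\tau|\ge c_1|\xi|\}$ is transversal to all of $F(z_0)$. Take $\psi,\chi$ as above, with $\chi$ supported in this cone and equal to one when $|\tau|\ge c_2|\xi|$ and $|\zeta|\ge1$. The identity
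$$\Box(\psi f)=\psi\Box f+2\partial_t(f\psi_t)-2\operatorname{div}_x(f\nabla_x\psi)-f\Box\psi$$
gives $\|\Delta_j\Box(\psi f)\|_\infty\le C2^{j/2}$. At large frequencies in the support of $1-\chi$, the symbol of $\Box$ is comparable to $|\zeta|^2$. The dyadic blocks of $(1-\chi(D))(\psi f)$ are therefore $O(2^{-3j/2})$, so this function is Lipschitz. Thus $f$ is $1/2$-nonresonant, and Proposition 3.3 applies.

This covers the current (1.2). Suppose that this current satisfied
$$\langle b(t,x)-b(t,y),x-y\rangle\le|x-y|\,\omega(|x-y|)$$
on an open set. Take a smooth $\psi\ge0$ with integral one and compact support there. Integrate $\langle b(t,x+\pi2^{-k}e_k)-b(t,x),e_k\rangle$ against $\psi\,[1-\cos(2^k(t-\langle e_k,x\rangle))]$. Integration by parts in the oscillating terms gives the value $\frac1{10}2^{-k/2}+O(2^{-k})$. Hence $\omega(r)\ge c\sqrt r$ for small $r$, and $\omega$ is not an Osgood modulus.

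## 4. ESTIMATES FOR MOLLIFIED INCLUSIONS

Assume (H1\*), and fix $z_0=(t_0,x_0)$ with its chart and modulus. Let $\rho_n$ be a standard nonnegative mollifier on $\mathbb R^{1+N}$ at scale $2^{-n}$. Near $z_0$, put
$$H^n(\cdot,p)=\rho_n*H(\cdot,p),\qquad L_n=n+2^n\omega(2^{-n}).$$
The function $H^n$ is sublinear in $p$. It is the upper Hamiltonian of a Lipschitz multifunction $F^n$, which is bounded independently of $n$. Constants in this section do not depend on $n$.

### 4.1. Adjoint arcs

The Lipschitz constant of $F^n$ may be as large as $2^{n/2}$, even when $L_n$ is of order $n$. Nevertheless, adjoint arcs grow only at the rate $L_n$.

**Lemma 4.1.** *There are a neighborhood $W_0$ of $z_0$ and constants $C_0,n_0$ such that, for $n\ge n_0$,*
$$|H^n(z,p)-H(z,p)|\le C_0\big(\omega(2^{-n})+2^{-n/2}\big)|p|,\qquad z\in W_0.\tag{4.1}$$
*Moreover, if $(-\dot p,\dot x)\in\partial_CH^n(t,x,p)$ a.e. on $[t',t'']$ and $z(t)=(t,x(t))$ stays in $W_0$, then*
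$$|p(t')|\le2e^{C_0L_n(t''-t')}|p(t'')|.\tag{4.2}$$

*Proof.* Cover the unit sphere by finitely many open balls $P$ of radius at most $1/2$, centered at unit covectors $p_0$. Choose these balls and a neighborhood $W$ of $z_0$ so small that the corresponding conditions in (H1\*) hold on $W\times P$.

Call $P$ *regular* if $H_1=0$ there, and *rough* otherwise. For a rough ball, put $v_0=v(z_0,p_0)$ and choose $\mu>0$ such that
$$|\tau+\langle\xi,v_0\rangle|\ge4\mu|\zeta|\quad\text{on }\Gamma.$$
In choosing the cover we also require $|v(z,p)-v_0|\le\mu$ on $W\times P$.

Let $W_0$ be an open ball about $z_0$ with closure in $W$. Fix $d\in(0,1)$ such that every closed ball of radius $d$ centered on the unit sphere lies in some $P$. For large $n$, estimate (4.1) follows from the decompositions, from $\alpha\ge1/2$, and from homogeneity. We also have
$$|\nabla(\rho_n*H_0)|\le CL_n\quad\text{on }W_0\times P.\tag{4.3}$$

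*Step 1: Correctors.* Fix a rough ball. Define
$$f_j(\cdot,p)=\Delta_j\big(\rho_n*H_1(\cdot,p)\big),\qquad \kappa_j=\min\{1,2^{n-j}\}.$$
Condition (b) and (P4) give
$$\|f_j(\cdot,p)\|_\infty\le C\kappa_j2^{-j\alpha},\qquad \|f_j(\cdot,p)-f_j(\cdot,p')\|_\infty\le C\kappa_j2^{-j(1-\alpha)}|p-p'|.\tag{4.4}$$
For $j>n$, the factor $\kappa_j$ comes from the reverse inequality in (P4) and $\|\nabla\rho_n\|_{L^1}\le C2^n$. The gradients in $z$ satisfy (4.4) with an extra factor $2^j$. In particular, $\sum_j\nabla f_j$ converges uniformly.

Take a real even function $\vartheta\in C_c^\infty(\mathbb R^{1+N}\setminus\{0\})$, supported where $|\tau+\langle\xi,v_0\rangle|\ge2\mu|\zeta|$ and equal to one near $\Gamma\cap\{\frac12\le|\zeta|\le2\}$. For $|w-v_0|\le\mu$ and $j\ge1$, set
$$Q_w(\zeta)=\frac{\vartheta(\zeta)\,\xi}{\tau+\langle\xi,w\rangle},\qquad \Psi_j(\cdot,w,p)=Q_w(2^{-j}D)f_j(\cdot,p).$$
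Since $f_j$ has its spectrum in $\Gamma$,
$$(\partial_t+w\cdot\nabla_x)\Psi_j=\nabla_xf_j.\tag{4.5}$$
The denominator of $Q_w$ is bounded away from zero on the support of $\vartheta$. Its convolution kernel is therefore bounded in $L^1$ and Lipschitz in $w$ for the $L^1$ norm. Consequently,
$$|\Psi_j|\le C\kappa_j2^{-j\alpha},\qquad |\nabla_x\Psi_j|\le C\kappa_j2^{j(1-\alpha)},\tag{4.6}$$
$$|\Psi_j(z,w,p)-\Psi_j(z,w',p')|\le C\kappa_j\big(2^{-j\alpha}|w-w'|+2^{-j(1-\alpha)}|p-p'|\big).\tag{4.7}$$

*Step 2: Increments of the adjoint arc.* Suppose that $p(t)$ lies in this rough ball on a compact interval $I$ of length at most one. By (a), $H^n$ is $C^1$ in $(x,p)$ there. The inclusion becomes
$$\dot x=(\rho_n*v)(z,p),\qquad \dot p=-\nabla_xH^n(z,p).$$
Let $A$ be the $\alpha$-Hölder seminorm of $p$ on $I$. It is finite because $p$ is $C^1$. We have $|\dot x-v_0|\le\mu$. Since $(1-\alpha)/\alpha\le1$, condition (a) also gives
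$$|\dot x(t)-\dot x(s)|\le C(1+A)|t-s|^{1-\alpha}.\tag{4.8}$$

Fix $s<t$ in $I$, and put
$$J_j=\int_s^t\nabla_xf_j(z(r),p(r))\,dr.$$
The indices with $2^j(t-s)\le1$ are estimated directly:
$$\sum_{2^j(t-s)\le1}|J_j|\le C(t-s)\sum_{2^j(t-s)\le1}2^{j(1-\alpha)}\le C(t-s)^\alpha.$$

For any other $j$, divide $[s,t]$ into at most $2^{j+1}(t-s)$ intervals $[r_i,r_{i+1}]$ of length at most $2^{-j}$. Put $w_i=\dot x(r_i)$ and $p_i=p(r_i)$. On the $i$th interval,
$$|\dot x(r)-w_i|\le C(1+A)2^{-j(1-\alpha)},\qquad |p(r)-p_i|\le A2^{-j\alpha}.\tag{4.9}$$
By (4.5),
$$\begin{aligned}\nabla_xf_j(z(r),p(r))={}&\frac d{dr}\Psi_j(z(r),w_i,p_i)-\big((\dot x(r)-w_i)\cdot\nabla_x\big)\Psi_j(z(r),w_i,p_i)\\&+\nabla_xf_j(z(r),p(r))-\nabla_xf_j(z(r),p_i).\end{aligned}$$
By (4.4), (4.6) and (4.9), the terms following the total derivative add up to at most $C\kappa_j(1+A)$ in norm.

Now integrate and sum over $i$. The total derivatives leave two endpoint terms, each at most $C2^{-j\alpha}$. They also leave one jump at each interior node, which is at most $C\kappa_j(1+A)2^{-j}$ by (4.7) and (4.9). Hence
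$$|J_j|\le C2^{-j\alpha}+C\kappa_j(1+A)(t-s).$$
Summing over these $j$, and using $\sum_j\kappa_j=n+2$ and (4.3), we obtain
$$|p(t)-p(s)|\le C_1(t-s)^\alpha+C_1(1+A)L_n(t-s).\tag{4.10}$$
On a regular ball, (4.3) directly gives $|p(t)-p(s)|\le C_1L_n(t-s)$. We take one constant $C_1$ for all the balls.

*Step 3: Iteration.* Since $|\dot p|\le C2^n|p|$, the arc $p$ vanishes identically or nowhere. Only the second case needs proof. Put $C_2=2C_1(2C_1+1)$.

For a rough ball, define $\delta_P$ by $C_1L_n\delta_P^{1-\alpha}=\frac12$. If the interval $I$ in Step 2 has length at most $\delta_P$, then (4.10) gives $A\le C_1+(1+A)/2$. Thus $A\le2C_1+1$, and the oscillation of $p$ on $I$ is at most
$$(2C_1+1)\delta_P^\alpha=C_2L_n\delta_P.$$
For large $n$, this is less than $d$, and $\delta_P\le1$. For a regular ball, take $\delta_P=d/(2C_2L_n)$. The oscillation is again at most $C_2L_n\delta_P<d$.

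Fix $t\in(t',t'']$. The Hamiltonian inclusion is invariant under multiplication of $p$ by a positive constant, so we may normalize $|p(t)|=1$. Choose $P$ containing the closed ball of radius $d$ about $p(t)$. The oscillation bound shows that $p$, followed backward, cannot reach the boundary of that closed ball within time $\delta_P$. Therefore
$$|p(s)|\le(1+C_2L_n\delta_P)|p(t)|,\qquad \max\{t',t-\delta_P\}\le s\le t.$$
Repeat this from $t''$ down to $t'$. Each full step contributes a factor of at most $e^{C_2L_n\delta_P}$, and the last, incomplete step contributes at most $2$. This proves (4.2). $\square$

### 4.2. Lipschitz approximate solutions

Let $B_R$ be the closed ball of radius $R$ about $x_0$. Choose $r,R>0$ such that $[t_0-r,t_0+r]\times B_{2R}\subset W_0$ and all velocities of $F$ and $F^n$ there have norm at most $R/(8r)$.

**Proposition 4.2.** *Let $t_0<T\le t_0+r$, $\bar x\in B_{R/8}$ and $\eta>0$. There is a nonnegative Lipschitz function $u$ on $D=[t_0-r,T]\times B_R$ such that:*

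1. *$u(T,x)=|x-\bar x|$, and $u(t,x)\ge R/2$ when $|x-x_0|=R$;*
2. *$p_t+h(z,p)\le\eta$ for all $z\in\operatorname{int}D$ and $(p_t,p)\in\partial u(z)$;*
3. *$u_t+h(z,\nabla_xu)\ge-\eta$ almost everywhere.*

*Proof.* By concavity, $\ell_n=2^n\omega(2^{-n})$ is nondecreasing. The Osgood condition gives $\sum_n1/\ell_n=\infty$. By Cauchy condensation, $\sum n/\ell_n$ diverges when $n$ runs over the powers of two. So does $\sum n/L_n$, because $n/L_n\ge\frac12\min\{1,n/\ell_n\}$. The terms with $L_n>2^{n/2}$ have a finite sum and can be discarded.

We can therefore choose powers of two $n_1<\dots<n_k$, with $n_1\ge\max\{n_0,24\}$ as large as we wish, and times $T=s_0>\dots>s_k=t_0-r$ such that
$$L_{n_i}\le2^{n_i/2},\qquad C_0L_{n_i}(s_{i-1}-s_i)\le\frac{n_i}8\log2.$$
Let $G=F^{n_i}$ for $s_i\le t<s_{i-1}$, and define
$$u(t,x)=\min\{|y(T)-\bar x|:\ \dot y\in G(\cdot,y),\ y(t)=x\}.$$
These trajectories move a distance of at most $R/4$, which gives (1). By (P3) and the boundedness of $G$, the minimum exists and $u$ is Lipschitz.

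Let $s_i\le t<s_{i-1}$, and let $x$ be an interior point of differentiability of $u(t,\cdot)$. Choose a $C^1$ function $g$ touching $u(t,\cdot)$ from below at $x$. An optimal trajectory from $(t,x)$ locally minimizes $|y(T)-\bar x|-g(y(t))$. Apply (P3), and then (4.2) on each time interval. Since $2\cdot2^{n/8}\le2^{n/6}$ for $n\ge24$, we get
$$|\nabla_xu(t,x)|\le2^{(n_1+\dots+n_i)/6}\le2^{n_i/3}.$$
Thus $u(t,\cdot)$ is Lipschitz with this constant. Let $h_G$ be the lower Hamiltonian of $G$. For $|p|\le2^{n_i/3}$, estimate (4.1) yields
$$|h_G(t,x,p)-h(t,x,p)|\le2C_02^{-n_i/6}\le\eta,\tag{4.11}$$
provided $n_1$ is large enough.

Let $(p_t,p)\in\partial_Fu(z)$ at an interior point. The function $u$ is constant along an optimal trajectory from $z$. The forward difference quotients of this trajectory have a cluster point $v\in G(z)$, because $G$ has convex values and is continuous from the right in time. Hence $p_t+\langle p,v\rangle\le0$. Together with (4.11), this proves (2) for Fréchet subgradients. Continuity of $h$ extends it to limiting subgradients.

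Finally, $u$ is nondecreasing along every trajectory of $G$. Away from the times $s_i$, every $v\in G(z)$ is an initial velocity. So $u_t+h_G(z,\nabla_xu)\ge0$ almost everywhere, and (4.11) gives (3). $\square$

## 5. STRONG MONOTONICITY AND INVARIANCE

**Definition 5.1.** A function $\varphi$ on $\mathbb R\times M$ is *strongly decreasing* if $t\mapsto\varphi(t,c(t))$ is nonincreasing along every trajectory. A set is *strongly invariant* if its indicator is strongly decreasing.

The following is our main theorem. When $F$ is Lipschitz and neither $F$ nor $\varphi$ depends on time, it is [20, Theorem 6.5].

**Theorem 5.2.** *Let $F$ be continuous with nonempty compact convex values, and assume (H1\*). For a lower semicontinuous $\varphi:\mathbb R\times M\to\mathbb R\cup\{+\infty\}$, the following are equivalent:*

(i) *$\varphi$ is strongly decreasing;*

(ii) *$p_t+H(z,p)\le0$ for all $z$ and all $(p_t,p)\in\partial_F\varphi(z)$;*

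(iii) *$p_t+H(z,p)\le0$ for all $z$ and all $(p_t,p)\in\partial\varphi(z)\cup\partial^\infty\varphi(z)$.*

*Proof.* (i) implies (ii). Let $\varphi-g$ have a finite local minimum at $z$, and let $v\in F(z)$. Along a $C^1$ trajectory from $z$ with initial velocity $v$, we have $g\le g(z)$ for a short time. Differentiating gives $\langle dg(z),(1,v)\rangle\le0$. This implication does not use (H1\*).

(ii) implies (iii). The function $p_t+H(z,p)$ is continuous, and positively homogeneous in $(p_t,p)$.

(iii) implies (i). Let $c$ be a trajectory through $z_0=(t_0,x_0)$, with $\varphi(z_0)<\infty$. It suffices to prove $\varphi(T,c(T))\le\varphi(z_0)$ for all $T>t_0$ close to $t_0$. Indeed, the maximal interval starting at $t_0$ on which this inequality holds is relatively closed by lower semicontinuity, and the local assertion extends it past any interior endpoint.

Take $r,R$ as in Section 4.2 and $T\le t_0+r$. Then $c([t_0,T])\subset B_{R/8}$. Apply Proposition 4.2 with $\bar x=c(T)$.

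Let $u^\varepsilon$ be a mollification of $u$. Since $u$ is Lipschitz and $h$ is continuous, property (3) implies
$$u^\varepsilon_t+\langle\nabla_xu^\varepsilon,v\rangle\ge-\eta-o(1),\qquad v\in F(z),$$
uniformly on compact subsets of $\operatorname{int}D$ as $\varepsilon\to0$. Integrate along $c$ up to $T'<T$, let $\varepsilon\to0$, and then let $T'\to T$. Since $u(T,c(T))=0$, this gives $u(z_0)\le\eta r$.

For $\Lambda>0$, define
$$w(t,x)=\Lambda\big(u(t,x)+\eta(T-t)\big)+\frac{\eta}{t-t_0+r}.$$
Then $w(z_0)\le2\Lambda\eta r+\eta/r$. By property (2),
$$p_t+h(z,p)<0\qquad\text{for }z\in\operatorname{int}D,\ (p_t,p)\in\partial w(z).\tag{5.1}$$
Choose $\Lambda$ so large that $\min_D\varphi+\Lambda R/2>\varphi(z_0)+1$. Then choose $\eta$ so small that $2\Lambda\eta r+\eta/r\le1$.

The function $\varphi+w$ attains its minimum on $D\cap\{t>t_0-r\}$. By property (1), a minimizer cannot satisfy $|x-x_0|=R$. If a minimizer $z$ were interior, (P1) would give $(p_t,p)\in\partial w(z)$ with $-(p_t,p)\in\partial\varphi(z)$. Then (iii) and (5.1) would yield
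$$0\ge-p_t+H(z,-p)=-\big(p_t+h(z,p)\big)>0.$$
The minimum is therefore attained at time $T$, and
$$\min_{x\in B_R}\big\{\varphi(T,x)+\Lambda|x-c(T)|\big\}\le\varphi(z_0)+2\Lambda\eta r+\eta/r.$$
Let $\eta\to0$ and then $\Lambda\to\infty$. Lower semicontinuity gives $\varphi(T,c(T))\le\varphi(z_0)$. $\square$

For indicator functions we obtain the extension of [20, Theorem 6.7].

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, a closed set $S\subset\mathbb R\times M$ is strongly invariant if and only if*
$$p_t+H(z,p)\le0\qquad\text{for all }z\in S,\ (p_t,p)\in N_F(z;S).\tag{5.2}$$
*The cone $N_F$ may be replaced by $N$.*

## 6. BILATERAL SOLUTIONS OF HAMILTON–JACOBI EQUATIONS

Fix a terminal time $\theta$ and a lower semicontinuous function $l$ on $M$. Consider the problem
$$u_t+h(t,m,d_mu)=0,\qquad u(\theta,\cdot)=l,\tag{6.1}$$
and the value function
$$V(t,m)=\inf\{l(c(\theta)):\ c\text{ is a trajectory},\ c(t)=m\}.$$
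Functions on $(-\infty,\theta]\times M$ are extended by $+\infty$ for $t>\theta$.

**Definition 6.1** ([20, Definitions 7.1–7.4]). A lower semicontinuous $u$ with $u(\theta,\cdot)=l$ is a *bilateral solution* of (6.1) if every $(p_t,p)\in\partial_Fu(t,m)$ satisfies
$$p_t+h(t,m,p)=0\quad\text{when }t<\theta,\qquad p_t+h(t,m,p)\ge0\quad\text{when }t=\theta.$$

We retain the continuation and compactness hypothesis of [20], in the following form. It holds on compact manifolds, and on $\mathbb R^N$ under linear growth.

**Assumption (H3).** Every trajectory starting before $\theta$ can be continued to $\theta$. If $c_i$ are trajectories on $[t_i,\theta]$ and $(t_i,c_i(t_i))\to(t,m)$, then a subsequence of $c_i(\theta)$ converges to $c(\theta)$ for some trajectory $c$ from $(t,m)$.

**Theorem 6.2.** *Let $F$ be continuous with nonempty compact convex values, and assume (H1\*) and (H3). For every lower semicontinuous $l:M\to\mathbb R\cup\{+\infty\}$, the value function $V$ is the unique bilateral solution of (6.1).*

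*Proof.* We follow the scheme of [20, Theorem 7.5]. The reversed multifunction $\widehat F(t,m)=-F(-t,m)$ satisfies (H1\*). Indeed, its Hamiltonian is $H(-t,m,-p)$, and reversal changes the signs of both $\tau$ and $v$, which preserves transversality. Condition (ii) of Theorem 5.2 for $\widehat F$ and $u(-t,m)$ is exactly
$$p_t+h(z,p)\ge0\qquad\text{for all }z\text{ and }(p_t,p)\in\partial_Fu(z).\tag{6.2}$$

By (H3), $V$ is lower semicontinuous and its infimum is attained. It is nondecreasing along every trajectory, so the implication from (i) to (ii) gives (6.2) for $V$. It is constant along optimal trajectories, so (P2) gives the opposite inequality for $t<\theta$. Thus $V$ is a bilateral solution. This part does not require (H1\*).

Let $u$ be any bilateral solution. By (6.2) and Theorem 5.2 for $\widehat F$, we have $u(t,c(t))\le l(c(\theta))$ along every trajectory. Hence $u\le V$.

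For the converse, suppose $u(t,m)<\infty$ and $t<\theta$. By Zorn's lemma, there is a maximal trajectory from $(t,m)$ along which $u\le u(t,m)$. By (H3) and lower semicontinuity, its interval contains its right endpoint. By (P2), that endpoint is $\theta$. Therefore $V(t,m)\le l(c(\theta))\le u(t,m)$. $\square$

## 7. SHARPNESS OF THE ASSUMPTIONS

### 7.1. The Hölder exponents

The examples in this subsection are autonomous, with $M=\mathbb R^3$. Their mechanism resembles the generation of Lie brackets by oscillating inputs [19]. Let $e_1=(1,0,0)$, let $K_q$ be the unit $\ell^q$ ball centered at $(-1,0,2)$, and put
$$S=\{x_1\le0\},\qquad \Gamma=\{(0,\xi):|\xi_3|\ge5|(\xi_1,\xi_2)|\}.$$
All velocities below satisfy $v_3\ge3/4$ and $|(v_1,v_2)|\le3$. Thus $\Gamma$ is transversal to all of them.

**Theorem 7.1.** *In each of the following classes there is a bounded autonomous $F$ for which $\mathbb R\times S$ satisfies (5.2) but is not strongly invariant.*

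(i) *For given $2\le q\le\infty$ and $0<\gamma<1-1/q$: multifunctions $K_q+g(x)e_1$ with $g$ everywhere $\gamma$-nonresonant.*

(ii) *For given $0<\gamma<2/3$: multifunctions satisfying the hypotheses of Proposition 3.4 with $\gamma$ in place of $2/3$.*

*In each case, problem (6.1) for $-F$ has two bilateral solutions for some bounded $l$.*

*Proof. The drift.* Fix $\sigma>0$ and $\kappa$ with $\gamma+\sigma<\kappa<1$; we specify $\sigma$ later. Put
$$\lambda_k=2^k,\qquad s_k=\sum_{j\ge k}\lambda_j^{\kappa-1},\qquad I_k=[s_{k+1},s_k].$$
Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2>3/4$. Let $\chi_k$ be its affine copy on $I_k$, and set $A_k(s)=\chi_k(s)\sin(16\lambda_ks)$.

We use only $k\ge k_0$, with $k_0$ large. Since $\lambda_k|I_k|=\lambda_k^\kappa\to\infty$, we have $|A_k'|\le17\lambda_k$ and $|A_k''|\le C\lambda_k^2$, and the mean of $A_k^2$ on $I_k$ is at least $3/8$. Define
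$$g(x)=\sum_{k\ge k_0}\lambda_k^{-\gamma}A_k(x_3)\sin(\lambda_kx_1)\sin(\lambda_kx_2).$$
The $k$th term is $O(\lambda_k^{-\gamma})$ and its gradient is $O(\lambda_k^{1-\gamma})$. Hence $g\in C^\gamma$.

Split $A_k$ by a smooth Fourier cutoff equal to one on $[-8\lambda_k,8\lambda_k]$ and supported in $[-12\lambda_k,12\lambda_k]$. The low-frequency part is bounded by
$$C\int_{|\xi|\ge4\lambda_k}|\widehat{\chi_k}(\xi)|\,d\xi,$$
which decreases faster than any power of $\lambda_k$. The same is true of its derivative. These parts therefore contribute a Lipschitz function to $g$. The remainder has its spectrum in $\Gamma$, because $8>5\sqrt2$. Thus $g$ is $\gamma$-nonresonant.

*An escaping curve.* On $I_k$, define
$$X_2(s)=\lambda_k^{-1-\sigma}A_k(s),\qquad X_1(s)=\frac1{2\lambda_k}+\nu_k\int_{s_{k+1}}^s\Big(A_k^2-\frac18\Big),$$
where $\nu_k$ is chosen so that $X_1(s_k)=1/\lambda_k$. The bound on the mean of $A_k^2$ gives
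$$\tfrac12\lambda_k^{-\kappa}\le\nu_k\le2\lambda_k^{-\kappa}.$$
The function $X_1$ decreases by at most $1/(4\lambda_k)$ on any subinterval of $I_k$. So $\frac14\le\lambda_kX_1\le\frac54$ there.

The curve $x(t)=(X_1(2t),X_2(2t),2t)$, $0<t\le s_{k_0}/2$, is Lipschitz and extends by $x(0)=0$. It lies outside $S$ for $t>0$. When $2t\in I_k$,
$$g(x(t))\ge\tfrac1{10}\lambda_k^{-\gamma-\sigma}A_k(2t)^2\ge2\nu_kA_k(2t)^2,$$
since $\kappa>\gamma+\sigma$. Consequently, almost everywhere,
$$-1\le\dot x_1-g(x)\le-\tfrac18\lambda_k^{-\kappa},\qquad |\dot x_2|\le34\lambda_k^{-\sigma},\qquad \dot x_3=2.\tag{7.1}$$

*Case (i).* For finite $q$, take $\sigma=1/q$. By (7.1),
$$|1+\dot x_1-g(x)|^q+|\dot x_2|^q\le1-\tfrac18\lambda_k^{-\kappa}+34^q\lambda_k^{-1}\le1.$$
Thus $x$ is a trajectory of $K_q+ge_1$. For $q=\infty$, use the construction for a finite $q'$ with $\gamma<1-1/q'$, and note that $K_{q'}\subset K_\infty$. In both cases $H(x,e_1)=g(x)$ vanishes on $\{x_1=0\}$, so (5.2) holds.

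*Case (ii).* We may assume $1/2<\gamma<2/3$. Choose $\gamma/2<\sigma<1-\gamma$, and put $\varepsilon_k=\lambda_k^{\sigma-\gamma}\le1$. Take $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(s)=s$ near zero. For $p\ne0$, set
$$H(x,p)=H_{K_2}(p)+g(x)p_1+\sum_{k\ge k_0}2\lambda_k^{-1-\sigma}A_k'(x_3)\,\varepsilon_k|p|\,\Phi\Big(\frac{p_2}{\varepsilon_k|p|}\Big).$$
The terms of the sum have disjoint supports in $x_3$. For $|p|=1$, the $k$th term is $O(\lambda_k^{-\gamma})$ and its $x$-gradient is $O(\lambda_k^{1-\gamma})$. Its Hessian in $p$ is $O(\lambda_k^{\gamma-2\sigma})=o(1)$.

For $|p|=1$, the Hessian of $H_{K_2}$ is the identity on $p^\perp$, and all these Hessians annihilate $p$ by homogeneity. So, for large $k_0$, $H(x,\cdot)$ is the support function of a strongly convex set $F(x)$ within distance $1/4$ of $K_2$, with a uniform constant. The map $F$ is $\gamma$-Hölder. The added sum depends on $x$ only through $x_3$, so its spectrum lies in $\Gamma$. Hence $F$ belongs to the stated class.

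Again $H(x,e_1)=g(x)$, so (5.2) holds. Along our curve, $F(x)$ contains its support point
$$\nabla_pH(x,e_1)=(g(x),\dot x_2,2).$$
It also contains the ball of radius $3/4$ about $(-1,0,2)$, and therefore the point $(g(x)-1,\dot x_2,2)$. By (7.1), $\dot x$ lies on the segment between these two points. Thus $x$ is a trajectory.

*Nonuniqueness.* Let $l=0$ on $S$ and $l=1$ elsewhere. Its nonzero subgradients are the positive multiples of $e_1$ on $\{x_1=0\}$. The lower Hamiltonian of $-F$ is $-H$, which vanishes on these covectors. So $u(t,x)=l(x)$ is a bilateral solution for $-F$. The value function is also one, by the first part of the proof of Theorem 6.2. Following the curve backward shows that $V(\theta-t,x(t))=0$ for $t>0$, whereas $u=1$ there. $\square$

### 7.2. Transversality

For a translated convex set, no resonant frequency can be admitted into the interior of the cone, whatever the Hölder exponent.

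**Proposition 7.2.** *Let $K\subset\mathbb R^N$ be compact and convex, let $|p_0|=1$, and let $v_0$ maximize $\langle p_0,\cdot\rangle$ on $K$. Suppose that $\zeta=(\tau,\xi)\ne0$ satisfies $\tau+\langle\xi,v_0\rangle=0$, and that a closed cone $\Gamma$ contains $\pm\zeta$ in its interior. For every $0<\gamma<1$ there is a bounded $\gamma$-Hölder drift $b(t,x)$, with spectrum in $\Gamma$, such that (5.2) does not imply strong invariance for $K+b$.*

*Proof.* Put $\zeta_0=(-\langle p_0,v_0\rangle,p_0)$. If $\xi$ is parallel to $p_0$, take $e=p_0$ and $\Lambda=0$. Otherwise choose $e$ with $\langle p_0,e\rangle=1$ and $\langle\xi,e\rangle=0$, and take $\Lambda$ large. In both cases $\pm\zeta_0\pm\Lambda\zeta\in\Gamma$. The drift
$$b(z)=e\int_1^\infty\lambda^{-1-\gamma}\sin(\lambda\langle\zeta_0,z\rangle)\cos(\Lambda\lambda\langle\zeta,z\rangle)\,d\lambda$$
is bounded and $\gamma$-Hölder, with spectrum in $\Gamma$. It vanishes on the boundary of the half-space $\{\langle\zeta_0,z\rangle\le0\}$, so this half-space satisfies (5.2).

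The curve $x(t)=tv_0+s(t)e$ is a trajectory whenever
$$\dot s=\int_1^\infty\lambda^{-1-\gamma}\sin(\lambda s)\,d\lambda.$$
As $s\downarrow0$, the right side is asymptotic to a positive multiple of $s^\gamma$. Hence there is a solution with $s(0)=0$ and $s(t)>0$ for small $t>0$. The corresponding trajectory leaves the half-space. $\square$

## REFERENCES

1. H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.
2. R. C. Barnard and P. R. Wolenski, *Flow invariance on stratified domains*, Set-Valued Var. Anal. **21** (2013), 377–403.
3. E. N. Barron and R. Jensen, *Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians*, Comm. Partial Differential Equations **15** (1990), 1713–1742.
4. C. Bertucci and G. Ceccherini Silberstein, *On the doubling of variables technique in first order Hamilton–Jacobi equations*, arXiv:2512.03652.
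5. F. Bouchut, F. Golse and C. Pallard, *Nonresonant smoothing for coupled wave + transport equations and the Vlasov–Maxwell system*, Rev. Mat. Iberoamericana **20** (2004), 865–892.
6. A. Bressan, *Unique solutions for a class of discontinuous differential equations*, Proc. Amer. Math. Soc. **104** (1988), 772–778.
7. R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl. **126** (2016), 2323–2366.
8. F. H. Clarke, *Generalized gradients and applications*, Trans. Amer. Math. Soc. **205** (1975), 247–262.
9. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
10. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.
11. F. H. Clarke and R. B. Vinter, *The relationship between the maximum principle and dynamic programming*, SIAM J. Control Optim. **25** (1987), 1291–1311.
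12. M. Colombo, E. Hess-Childs and K. Rowan, *Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields*, arXiv:2608.05931.
13. M. G. Crandall and P.-L. Lions, *Viscosity solutions of Hamilton–Jacobi equations*, Trans. Amer. Math. Soc. **277** (1983), 1–42.
14. M. de Hoop, G. Uhlmann and A. Vasy, *Diffraction from conormal singularities*, arXiv:1204.0842.
15. T. Donchev, V. Ríos and P. Wolenski, *Strong invariance and one-sided Lipschitz multifunctions*, Nonlinear Anal. **60** (2005), 849–862.
16. H. Frankowska, *Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations*, SIAM J. Control Optim. **31** (1993), 257–272.
17. P.-E. Jabin and N. Masmoudi, *DiPerna–Lions flow for relativistic particles in an electromagnetic field*, arXiv:1205.5244.
18. M. Krastanov, M. Malisoff and P. Wolenski, *On the strong invariance property for non-Lipschitz dynamics*, Commun. Pure Appl. Anal. **5** (2006), 107–124.
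19. J. Kurzweil and J. Jarník, *Limit processes in ordinary differential equations*, Z. Angew. Math. Phys. **38** (1987), 241–256.
20. Yu. S. Ledyaev and Q. J. Zhu, *Nonsmooth analysis on smooth manifolds*, Trans. Amer. Math. Soc. **359** (2007), 3687–3732.
21. R. M. Redheffer, *The theorems of Bony and Brezis on flow-invariant sets*, Amer. Math. Monthly **79** (1972), 740–747.
22. R. B. Vinter, *Optimal Control*, Birkhäuser, 2000.
23. L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. **67** (1936), 251–282.
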